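# A Short Proof That Incentives Recover the Cost of Demographic Secrecy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When many firms reuse one dataset, hiding all demographic information can cost much more than fairness itself. The main theorem of Maio and Chaintreau says that, for random classification tasks, this extra cost can be avoided: with probability at least 7/10, some representation makes every rational firm fair and gives it its best fair utility. We give a short proof. The publisher chooses an optimal fair classifier at random for each task and releases only their decisions. A symmetry and Markov's inequality show that the firms will follow these decisions. The argument uses no exponential tail bounds and no estimates of how many individuals share a record. It covers the full stated range of parameters and raises the success probability to 27/32. It also allows a different base rate for each task and, asymptotically, almost twice as many firms.

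**KEYWORDS:** fair representations, demographic parity, incentive compatibility, probabilistic method

## 1 INTRODUCTION

A data broker that serves many advertisers can keep them all fair by releasing records that say nothing about group membership. Maio and Chaintreau [7] showed that this *demographic secrecy* is expensive. They proposed asking only that every *utility-maximizing* use of the records be fair.

Their model has $N$ individuals in two equal groups and $n$ firms. Each firm wants to predict its own binary label, and all labels are independent coin flips with bias $p$. Their main theorem [7, Theorem 5.4] takes $N\ge2^{20}$, $n=\frac14\log N$ and $2/N\le p\le1-2/N$. It asserts that, with probability at least $7/10$, the weaker requirement can be met at no cost beyond that of fairness.

Our proof starts by telling every firm what to decide. Each firm also sees the advice given to the others, so it may deviate if, among the individuals sharing some vector of advice, its own advice is wrong at least half the time. We spread each firm's unavoidable errors symmetrically over at least half the population. Markov's inequality then bounds the chance that a given set is half wrong, *whatever the size of that set*. This removes the need to count the individuals who share a vector.

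- We describe a random optimal fair classifier for a single task. (Section 4)
- We show that publishing these classifiers succeeds with probability at least $1-n2^n/\sqrt N$. Lemma 4.1 and the argument in Section 5 are the entire proof. (Section 5)
- For comparison, we rederive the two companion estimates of [7], on the costs of fairness and of secrecy, with their correct dependence on $p$. The main proof uses neither. (Section 5 and Supplementary Material)

## 2 RELATED WORK

Fair representations were introduced by Zemel et al. [9]. Lechner et al. [6] prove limits on their use across tasks, and Strack and Yang [8] characterize the signals that reveal nothing about a protected attribute.

The closest work is [7], which supplies the model, the theorem, and the only earlier proof we know. That proof has three stages. Hoeffding's inequality bounds the disparity of every task. The Bretagnolle–Huber–Carol inequality shows that every label vector occurs often in both groups. Individuals whose vectors differ in one coordinate are then paired until the disparities are gone. The second stage treats all vectors as equally likely, which is the case $p=1/2$. Its conclusion fails at $p=2/N$, where most vectors do not occur. We replace the first stage by a variance computation and need neither of the others.

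The ingredients of our construction have precedents. Releasing an optimal fair decision is how [7, Theorem 4.5] handles a single firm; see also Agarwal and Deshpande [1]. A vector of recommendations that receivers wish to follow is a direct persuasive signal in Bayesian persuasion [3, 4]. Reaching parity by changing as few labels as possible is the idea behind the "massaging" of Kamiran and Calders [5], and the matching lower bound is the base-rate bound of Zhao and Gordon [10]. Our contribution is the choice of repair and the symmetry argument showing that all the recommendations can be released together.

## 3 UTILITY OF A SHARED REPRESENTATION

The definitions in this section are those of [7], specialized to binary classification.

**Individuals and Representations.** A set $V$ of $N$ individuals is *binary-balanced* if it consists of two groups $V_0,V_1$ of size $N/2$. We assume this throughout. We call a subset *balanced* if it has equally many members in each group. A *representation* is a partition $Z$ of $V$ into nonempty parts. It is *demographically secret* if every part is balanced.

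**Consumers and Utility.** Consumer $i\in[n]$ has a label function $f_i:V\to\{0,1\}$. Given $Z$, it chooses a classifier $D:V\to\{0,1\}$ that is constant on each part. Its utility is the number of individuals $v$ with $D(v)=f_i(v)$. The *social welfare* $u(Z)$ is the sum of the consumers' maximum utilities.

**Fairness and Incentives.** The *disparity* of a function $h$ on $V$ is
$$\epsilon(h)=\sum_{v\in V_0}h(v)-\sum_{v\in V_1}h(v).$$
A classifier $D$ is *fair*, meaning that it satisfies demographic parity, if $\epsilon(D)=0$. A representation is *incentive compatible* if every utility-maximizing classifier of every consumer is fair.

**Costs.** Let $\beta_i$ be the largest utility that consumer $i$ can obtain from any fair classifier on $V$, and let $\beta=\sum_i\beta_i$. A representation *achieves* $\beta$ if $u(Z)=\beta$. Let $\delta\le\beta$ be the largest welfare of a demographically secret representation. The *cost of fairness* and the *cost of demographic secrecy* are
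$$\mathrm{CoF}=nN-\beta,\qquad \mathrm{CDS}=\beta-\delta.$$

## 4 THE COST OF FAIRNESS

Write $d_i=|\epsilon(f_i)|$. We make $f_i$ fair by enlarging its larger class.

**The Random Repair.** Take the larger of the two classes of $f_i$, choosing class 0 in a tie. It has $d_i$ fewer members in one group than in the other. Add to it a uniformly random set $F_i$ of $d_i$ further members of that group. There are enough of them because the groups have equal size. Call the enlarged class $R_i$, and let $D_i$ be $f_i$ with its values flipped on $F_i$. By construction,
$$F_i\subseteq R_i,\qquad |R_i|\ge N/2,\qquad R_i\text{ is balanced}.\tag{1}$$

**Lemma 4.1.** *The classifier $D_i$ is fair and has utility $\beta_i=N-d_i$. In particular, $\mathrm{CoF}=\sum_i d_i$.*

*Proof.* The classes of $D_i$ are $R_i$ and its complement, so $D_i$ is fair. It errs exactly on $F_i$. Any fair classifier $D$ makes $\sum_v|D(v)-f_i(v)|\ge|\epsilon(D)-\epsilon(f_i)|=d_i$ errors. □

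## 5 GAINS OF PUBLISHING FAIR DECISIONS

We state the three results first, numbered as their counterparts are in [7].

*Definition 5.1.* (Random Functions Model) The labels $f_i(v)$ are mutually independent, with $\Pr[f_i(v)=1]=p_i$. The model $\mathrm{RFM}_p$ of [7] is the case $p_1=\dots=p_n=p$.

The first two results show what is at stake: the cost of fairness is linear in $n$, and that of secrecy is exponential.

**Theorem 5.2.** *In $\mathrm{RFM}_p$ with $2/N\le p\le1-2/N$,*
$$\tfrac13\,n\sqrt{Np(1-p)}\le\mathbb E[\mathrm{CoF}]\le n\sqrt{Np(1-p)}.$$

**Theorem 5.3.** *Fix $p\in(0,1)$, and put $r=\min(p,1-p)$ and $\lambda=\sqrt p+\sqrt{1-p}>1$. There is $c_p>0$ such that, in $\mathrm{RFM}_p$, for all sufficiently large $N$ and all $2\le n\le\log_{1/r}N$,*
$$c_p\lambda^n\sqrt N\le\mathbb E[\mathrm{CDS}]\le\tfrac n2\lambda^n\sqrt N.$$

These give the orders stated in [7], namely $\Theta(n\sqrt N)$ for fixed $p$ and $\Omega(2^{n/2}\sqrt N)$ for $p=1/2$. The upper bounds show that both qualifications on $p$ are necessary. The proofs are in the Supplementary Material.

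The main theorem says that all of the cost of secrecy can be recovered. It needs no qualification on $p$.

**Theorem 5.4.** *For any $p_1,\dots,p_n\in[0,1]$, with probability at least $1-n2^n/\sqrt N$ there is an incentive-compatible representation that achieves $\beta$. If $N\ge2^{20}$ and $n\le\frac14\log_2N$, this probability is at least $27/32>7/10$.*

*Proof.* Repair each $f_i$ independently and publish the vector $(D_1(v),\dots,D_n(v))$ for each $v$. That is, let $Z$ be the partition generated by $R_1,\dots,R_n$. Call a part $z$ *bad for $i$* if $|z\cap F_i|\ge|z|/2$.

If no part is bad for $i$, then $D_i$ agrees with $f_i$ on a strict majority of every part, so it is consumer $i$'s unique utility maximizer. By Lemma 4.1, it therefore suffices to bound the probability that some part is bad for some $i$.

Fix $i$ and condition on $R_1,\dots,R_n$, which determines $Z$. We claim that *all members of $R_i$ are then equally likely to lie in $F_i$*. The pairs $(R_j,F_j)$ are independent across $j$, so only the conditioning on $R_i$ matters. The law of $(R_i,F_i)$ is invariant under every permutation of $V$ that preserves or exchanges the two groups. Since $R_i$ is balanced, any member of $R_i$ can be sent to any other by such a permutation that maps $R_i$ to itself. This proves the claim.

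As $F_i\subseteq R_i$ and $|F_i|=d_i$, the common conditional probability is
$$\alpha_i=\frac{\mathbb E[d_i\mid R_i]}{|R_i|}\le\frac2N\,\mathbb E[d_i\mid R_i].$$
For a part $z\subseteq R_i$, the conditional mean of $|z\cap F_i|$ is $\alpha_i|z|$. By Markov's inequality, $z$ is bad for $i$ with conditional probability at most $2\alpha_i$. At most $2^{n-1}$ parts lie in $R_i$, and the other parts miss $F_i$. Summing and removing the conditioning gives
$$\Pr[\text{some part is bad for some }i]\le2^n\sum_i\mathbb E[\alpha_i]\le\frac{2^{n+1}}N\sum_i\mathbb E[d_i].\tag{2}$$

The disparity $\epsilon(f_i)$ has mean zero and variance $Np_i(1-p_i)\le N/4$. Hence $\mathbb E[d_i]\le\sqrt N/2$, and (2) is at most $n2^n/\sqrt N$. Finally, if $n\le t=\frac14\log_2N$ and $t\ge5$, then $n2^n/\sqrt N\le t2^{-t}\le5/32$. □

The probability in (2) includes the publisher's random choices. A successful choice witnesses that the desired representation exists, so the bound on existence holds over the labels alone. The publisher can build $Z$ and check it for bad parts in $O(nN)$ operations.

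## 6 DISCUSSION

### 6.1 How far does the argument extend?

The failure probability tends to zero whenever $n\le(\frac12-\eta)\log_2N$ for a fixed $\eta>0$. Theorem 5.4 also allows tasks with different base rates, an extension anticipated in [7, Section 6.1].

Inequality (2) does not use independence between individuals. It needs only that the tasks are independent and that the law of each is invariant under permutations preserving or exchanging the groups. Under these assumptions the failure probability is at most $2^{n+1}\mathbb E[\mathrm{CoF}]/N$. This covers, for example, firms whose targets are uniformly random sets of prescribed sizes.

Allowing randomized classifiers changes nothing. The inequality in Lemma 4.1 holds for acceptance probabilities $D(v)\in[0,1]$, and strict majorities still force a unique maximizer.

### 6.2 What are its limits?

We use independence between tasks and symmetry between the groups in an essential way. We make no claim about correlated tasks, unequal groups, or labels whose distribution depends on the group.

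As in [7], the publisher must know the tasks, and the guarantee concerns only consumers who maximize their utility. Each $R_i$ is balanced, but an intersection of several need not be. A firm with a new objective could therefore use the release unfairly.

## 7 CONCLUSION

In the random functions model, the publisher can solve each firm's fairness problem separately and release the answers together. One firm's errors are rare and evenly spread, and the other firms' answers do not help to locate them. A first-moment bound turns this observation into the theorem.

## SUPPLEMENTARY MATERIAL

Nothing below is used in the proof of Theorem 5.4.

### Proof of Theorem 5.2

We use the standard fourth-moment method [2]. Let the values $h(v)$ be independent Bernoulli variables with mean $q\in[1/N,1-1/N]$. Put $S=\epsilon(h)$ and $\sigma^2=Nq(1-q)\ge1/2$.

Matching $V_0$ with $V_1$ writes $S$ as a sum of independent symmetric variables with values in $\{-1,0,1\}$. Hence $\mathbb E[S^2]=\sigma^2$ and $\mathbb E[S^4]\le\sigma^2+3\sigma^4\le5\sigma^4$. The Cauchy–Schwarz and Hölder inequalities give $(\mathbb E|S|)^2\le\mathbb E[S^2]\le(\mathbb E|S|)^{2/3}(\mathbb E[S^4])^{1/3}$, so
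$$\sigma/3\le\mathbb E|\epsilon(h)|\le\sigma.\tag{3}$$
Apply (3) to each $f_i$ and use Lemma 4.1. □

### Proof of Theorem 5.3

Following [7], we compare the groups one label vector at a time. For $\ell\in\{0,1\}^n$, let $h_\ell$ be the indicator of the individuals with label vector $\ell$, and put $T=\frac12\sum_\ell|\epsilon(h_\ell)|$. We claim that
$$T\le nN-\delta\le nT.\tag{4}$$

Under a secret representation, the individuals who receive any given decision vector form a balanced set. Replacing label vectors by decision vectors therefore reduces $T$ to zero. Each individual's replacement changes $T$ by at most one, so the consumers make at least $T$ errors in total.

For the upper bound, form as many pairs as possible of individuals from opposite groups with equal label vectors. This leaves $T$ individuals in each group, whom we pair across groups arbitrarily. The resulting representation is secret. Only the last $T$ pairs force errors, at most one per pair for each consumer. This proves (4).

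Let $\pi_\ell$ be the probability of the vector $\ell$. Then $\pi_\ell\ge r^n\ge1/N$, $1-\pi_\ell\ge r\ge1/N$, and $\sum_\ell\sqrt{\pi_\ell}=\lambda^n$. By (3),
$$\tfrac{\sqrt r}{6}\lambda^n\sqrt N\le\mathbb E[T]\le\tfrac12\lambda^n\sqrt N.$$
Now $\mathrm{CDS}=(nN-\delta)-\mathrm{CoF}$ and $0\le\mathbb E[\mathrm{CoF}]\le n\sqrt N/2$. So (4) gives the theorem's upper bound, together with
$$\mathbb E[\mathrm{CDS}]\ge\left(\tfrac{\sqrt r}6\lambda^n-\tfrac n2\right)\sqrt N.$$
Since $\lambda>1$, this proves the lower bound for all $n$ at least some $n_0(p)$.

For $2\le n<n_0(p)$, it suffices to show that $\mathbb E[\mathrm{CDS}]=\Omega_p(\sqrt N)$. Under a secret representation, the product of the first two consumers' classifiers is fair. It thus differs from $f_1f_2$ on at least $|\epsilon(f_1f_2)|$ individuals, and these two consumers make at least that many errors between them. Every other consumer $i$ makes at least $d_i$ errors. Hence
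$$\mathrm{CDS}\ge|\epsilon(f_1f_2)|-|\epsilon(f_1)|-|\epsilon(f_2)|.$$

By the central limit theorem, $N^{-1/2}\big(\epsilon(f_1),\epsilon(f_2),\epsilon(f_1f_2)\big)$ converges in law to a centered Gaussian vector with the covariance of $\big(f_1(v),f_2(v),f_1(v)f_2(v)\big)$. This covariance is nonsingular because $1,x,y,xy$ are linearly independent on $\{0,1\}^2$. The limit therefore gives positive mass to the open set $\{(a,b,c):|c|-|a|-|b|>1\}$. Thus $\Pr[\mathrm{CDS}>\sqrt N]$ is bounded away from zero for large $N$. Since $\mathrm{CDS}\ge0$, the bound follows. □
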